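# Smoothed Complexity of Workspace Partitions and Network Topologies for Heterogeneous Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ agents measure proximity with different quadratic metrics, the Voronoi-like partition that they induce on a $d$-dimensional cube can have on the order of $n^d$ faces. We determine how much of this complexity survives when each metric is perturbed by one independent random scalar of magnitude $\sigma$. The dimension is fixed, and the eigenvalues of the distance operators lie in a fixed positive interval. If the additive gains are perturbed, the expected complexity is $O((n/\sigma)^{d/3+\varepsilon})$ for every placement of the agents. If the distance operators are rescaled instead, and the gains are equal or sufficiently close, it is $O(n\sigma^{-1/2-\varepsilon}\log 2\Delta)$ in the plane and $O((n/\sigma)^{d/3+\varepsilon}\log 2\Delta)$ for $d\ge3$. Here $\Delta$ is the ratio of the workspace diameter to the smallest inter-agent distance. Explicit networks with $\Delta=O(n)$ show that these exponents are optimal, up to $\varepsilon$, for all $n^{-2}\le\sigma\le1$. The upper bounds follow from a general theorem on lower envelopes of perturbed polynomials with bounded degree and derivatives.

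## I. Introduction

In Voronoi-based coverage control, an agent acts on information from the agents whose cells touch its own [2]. For identical agents in the plane this architecture scales well, because an agent in a generic network has fewer than six such neighbors on average.

Bakolas [1] studied networks in which every agent has its own anisotropic quadratic metric. He showed how an agent can compute its cell in the resulting Heterogeneous Quadratic Voronoi Partition (HQVP), and he proposed a communication range within which to look for its neighbors. The *number* of neighbors was left unbounded there. It can indeed be large. Cells of an HQVP may be disconnected, and collinear agents in the plane with only two distance operators can already form on the order of $n^2$ neighboring pairs. No discovery algorithm can list such a topology cheaply.

This paper asks whether large topologies persist when the metrics are slightly inexact. An adversary chooses the network, and one scalar per agent is then perturbed at random. We find the sharp exponents of the expected size in every fixed dimension.

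*Literature review:* The HQVP is an additively weighted version of the anisotropic Voronoi diagram of Labelle and Shewchuk [3]. Its worst-case complexity is $\Omega(n^d)$ [3] and $O(n^{d+\varepsilon})$ [4], [5]. Its cells are connected when the sites form a sufficiently fine net for a slowly varying metric field [6], a condition that a mobile network need not meet.

Har-Peled and Raichel [7] observed that the quadratic examples for multiplicatively weighted planar diagrams are sensitive to small changes of the weights. They proved an $O(n\,\mathrm{polylog}\,n)$ expected bound for weights that are identically distributed or randomly permuted. Fan and Raichel [8] obtained linear bounds for uniformly random positions, and for weights drawn from a set of constant size. These weighted results need no bound on the weights or on $\Delta$. They are, however, planar and isotropic, and the adversary cannot match weights to positions. Compact approximations of weighted diagrams are also known [9], but these replace the diagram by a different subdivision.

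Our model is that of smoothed analysis [10], with the bounded-density perturbations of Beier and Vöcking [11]. Smoothed bounds for convex hulls appear in [12]. We know of no earlier smoothed bound for anisotropic diagrams. One of our tools, Proposition 5, adapts an idea of Arya, Arya, da Fonseca and Mount [13], namely that corresponding caps of a convex body and its polar have reciprocal volumes.

*Statement of contributions:* First, consider $m$ polynomials in $d$ variables with bounded degree and bounded first and second derivatives. We prove that, after independent random shifts of magnitude $\sigma$, their lower envelope over a ball has expected size $O((m/\sigma)^{d/3+\varepsilon})$ (Theorem 1). For constant $\sigma$, the exponent is one third of the worst-case exponent.

Second, we prove the following bounds on the expected size of the HQVP of the unit cube, for distance operators with eigenvalues in a fixed interval $[1,\kappa]$ (Theorems 2 and 3).

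| Perturbed quantity | Upper bound | Lower bound |
|---|---|---|
| gains, $d\ge2$ | $(n/\sigma)^{d/3+\varepsilon}$ | $(n/\sigma)^{d/3}$ |
| operators, $d=2$ | $n\sigma^{-1/2-\varepsilon}\log2\Delta$ | $n\sigma^{-1/2}$ |
| operators, $d\ge3$ | $(n/\sigma)^{d/3+\varepsilon}\log2\Delta$ | $(n/\sigma)^{d/3}$ |

The last two upper bounds require Assumption 3 below, which holds for equal gains. The lower bounds hold for every $\kappa>1$ and $n^{-2}\le\sigma\le1$, and use networks with $\Delta=O(n)$. In particular, for constant noise and polynomial $\Delta$, the expected size is near-linear in both two and three dimensions. It can be polynomially superlinear from dimension four on. We also show that the dependence on $\Delta$ cannot be dropped from the planar bound.

*Structure of the paper:* Section II formulates the problem. Section III treats perturbed lower envelopes, and Section IV applies the result to the HQVP. Section V constructs the extremal networks, and Section VI concludes.

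## II. Preliminaries and Problem Formulation

### A. Notation

We fix $d\ge2$ and write $\mathcal B$ for the closed unit ball of $\mathbb R^d$. The polar of a set $E$ is $E^\circ=\{w: g\cdot w\le1\ \forall g\in E\}$. The number $\varepsilon>0$ is arbitrary. The positive constants $c,C$ may change from line to line. They depend only on $d$, $\varepsilon$ and the parameters $\kappa,D,H$ introduced below.

Given functions $f_1,\dots,f_m$, an index $i$ is *$\eta$-active* at $x$ if $f_i(x)\le\min_jf_j(x)+\eta$. It is *active* if it is $0$-active. The *nerve* of the family over a set $\mathcal A$ is the collection of nonempty index sets whose members are all active at a common point of $\mathcal A$.

### B. The Partition Generated by a Perturbed Heterogeneous Network

There are $n\ge2$ agents at distinct points $x_i$ of the workspace $\mathcal S=[0,1]^d$. Their *spread* is
$$\Delta:=\operatorname{diam}(\mathcal S)/\min_{i\ne j}|x_i-x_j|.$$
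As in [1], agent $i$ has a distance operator $\mathbf P_i$, an additive gain $\mu_i\ge0$, and the nominal proximity metric $Q_i+\mu_i$, where
$$Q_i(x):=(x-x_i)^{\mathsf T}\mathbf P_i(x-x_i).$$

**Assumption 1.** $\mathbf I\preceq\mathbf P_i\preceq\kappa\mathbf I$ for every $i$.

**Assumption 2.** The random variables $\xi_i$ are independent, take values in $[0,1]$, and have densities bounded by $1/\sigma$, where $0<\sigma\le1$.

The basic example is the uniform distribution on $[0,\sigma]$, but the distributions may differ between agents. We consider two perturbation models:
$$\text{(G)}\quad\delta_i=Q_i+\mu_i+\xi_i,\qquad\qquad\text{(O)}\quad\delta_i=(1+\xi_i)Q_i+\mu_i .$$
In model (O) only, we also impose the following condition.

**Assumption 3.** $|\mu_i-\mu_j|\le\frac12|x_i-x_j|^2$ for all $i,j$.

This is a quantitative form of Assumption 1 of [1]. It ensures that agent $i$ is the only active agent at $x_i$.

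**Definition 1.** The cells of the HQVP are $\mathcal V^i:=\{x\in\mathcal S:\delta_i(x)\le\delta_j(x)\ \forall j\}$. Its *topology* $\mathcal K$ is the nerve of $\delta_1,\dots,\delta_n$ over $\mathcal S$. The two-element members of $\mathcal K$ are called *links*. A *face* of the HQVP is a connected component of a set of points that have the same active agents and lie in the relative interior of the same face of $\mathcal S$.

Every pair of neighbors in the sense of [1] is a link.

### C. Formulation of the Topology Size Problem

**Problem 1.** Determine the largest possible value of $\mathbb E|\mathcal K|$ in models (G) and (O).

The next two propositions collect standard facts. The second shows that Problem 1 also concerns the total number of faces.

**Proposition 1.** Let $f_i=a_i+\xi_ib_i$, where $a_i,b_i$ are polynomials of degree at most $D$ and Assumption 2 holds. Let $\Omega$ be the set where all $b_i$ are positive, and fix an affine subspace $\mathcal A$. Almost surely:

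1. If the functions $f_i$, $i\in I$, agree at $x\in\mathcal A\cap\Omega$, then their gradients along $\mathcal A$ at $x$ are affinely independent.
2. At most $d+1$ functions agree at any point of $\Omega$, and any $d+1$ of them agree at no more than $D^d$ points of $\Omega$.
3. The nerve over $\Omega$ of any $s$ of the functions has at most $Cs^{d+\varepsilon}$ members.

*Proof.* By Sard's theorem, $(\xi_i)_{i\in I}$ is almost surely a regular value of the map
$$(x,t)\mapsto\big((t-a_i(x))/b_i(x)\big)_{i\in I}$$
on $(\mathcal A\cap\Omega)\times\mathbb R$. At a preimage, the components have differentials $(dt-df_i)/b_i$. Their linear independence is statement 1. Statement 2 follows from the case $\mathcal A=\mathbb R^d$ and Bézout's bound on nondegenerate solutions.

For statement 3 we use the theorem of Halperin and Sharir [4], [5]: the lower envelope of $s$ polynomials of bounded degree in $d$ variables, in general position, has $O(s^{d+\varepsilon})$ vertices. At each of our vertices exactly $d+1$ functions are active, with affinely independent gradients. Such vertices persist under small changes of the coefficients, so the bound applies to them. There are only $O(s^d)$ index sets with at most $d$ elements. ∎

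**Proposition 2.** In either model, the number of faces almost surely lies between $c|\mathcal K|$ and $C|\mathcal K|$.

*Proof.* Every member of $\mathcal K$ is contained in the active set of a face, which has at most $d+1$ elements. This gives the lower bound.

Label a point by its active set $I$ and by the face $\Gamma$ of $\mathcal S$ whose relative interior contains it. Fix $i_0\in I$. By Proposition 1, the differences $\delta_i-\delta_{i_0}$, $i\in I\setminus\{i_0\}$, and the equations of $\Gamma$ extend to local coordinates. In these coordinates, each of the boundedly many nearby labels occupies a convex cone. Hence a face lies in the closure of at most $C$ faces, and the closure of a face is a union of faces.

By passing repeatedly to a boundary face, we find a compact face in the closure of every face. A compact face with label $(I,\Gamma)$ is a connected component of the algebraic set in $\operatorname{aff}\Gamma$ on which the $\delta_i$, $i\in I$, agree. That set is defined by at most $d$ quadratic equations, so it has at most $C$ components [14]. Thus there are at most $C|\mathcal K|$ compact faces, and at most $C|\mathcal K|$ faces in all. ∎

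## III. Analysis of Randomly Perturbed Lower Envelopes

Throughout this section,
$$f_i=a_i+\xi_ib_i,\qquad i=1,\dots,m,$$
where $a_i,b_i$ are polynomials of degree at most $D$ and Assumption 2 holds. We assume that, for some $H\ge1$ and all values $\xi_i\in[0,1]$,
$$b_i\ge1,\qquad|\nabla f_i|\le H,\qquad\|\nabla^2f_i\|\le H\qquad\text{on }2\mathcal B.\tag{1}$$
We put $T:=m/\sigma$.

The exponent $d/3$ comes from balancing two counts. About $mp$ functions have perturbations near their $p$-quantile, so these functions form at most about $(mp)^d$ vertices. We will show that they are also separated by gaps of about $\sigma p$ along the envelope. Bounded curvature leaves room for only about $(\sigma p)^{-d/2}$ features at that resolution. The smaller of the two counts is at most $T^{d/3}$. The proof must also handle vertices that mix different quantiles.

### A. Levels and Near Ties

Let $U_i$ be the value of the distribution function of $\xi_i$ at $\xi_i$. The $U_i$ are independent and uniform on $[0,1]$. Set
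$$p_*:=2^{-\lceil\log_2m\rceil}\in\Big(\frac1{2m},\frac1m\Big],\qquad\mathcal P:=\{1,\tfrac12,\tfrac14,\dots,p_*\}.$$
The *level* of $i$ is the smallest $p\in\mathcal P$ with $U_i\le p$. An index has level $p$ with probability at most $p$. Note that its level does not depend on a point $x$.

**Proposition 3.** Let $k\ge0$, let $p,p_0,\dots,p_k\in\mathcal P$ with every $p_j\ge p$, and put $\eta:=\sigma p/8$. For fixed $x\in2\mathcal B$, let $Z(x)$ count the tuples $(i_0,\dots,i_k)$ of distinct indices such that each $i_j$ has level $p_j$ and is $\eta$-active at $x$. Then
$$\mathbb EZ(x)\le C_k\prod_{j=1}^k\frac p{p_j},$$
where $C_k$ depends only on $k$.

*Proof.* The variables $Y_i:=f_i(x)$ are independent. By (1), their distribution functions $F_i$ are $(1/\sigma)$-Lipschitz, and $F_i(Y_i)=U_i$. Define
$$\Lambda(t):=\sum_iF_i(t-\eta).$$
We claim that every level $p'\ge p$ satisfies
$$\sum_i\Pr\big[\,|Y_i-t|\le\eta,\ i\text{ has level }p'\,\big]\le(1+\Lambda(t))\,\frac p{p'}.\tag{2}$$
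Each term is at most $2\eta/\sigma=p/4$. If $p'=p_*$, there are at most $m\le1/p'$ terms. If $p'>p_*$, a nonzero term requires $F_i(t+\eta)>p'/2$, and hence $F_i(t-\eta)>p'/4$. There are at most $4\Lambda(t)/p'$ such indices. This proves (2).

Next, let
$$\nu(t):=\sum_i\Pr[\,Y_i\le t,\ i\text{ has level }p_0\,].$$
This function is continuous and nondecreasing. By (2), $\nu\le\Lambda+(1+\Lambda)=1+2\Lambda$.

Fix a tuple and condition on $Y_{i_0}=t$. If the tuple is counted by $Z(x)$, then $|Y_{i_j}-t|\le\eta$ for all $j$, and $Y_l\ge t-\eta$ for every index $l$ outside the tuple. The latter event has probability
$$\prod_{l\notin\{i_0,\dots,i_k\}}\big(1-F_l(t-\eta)\big)\le e^{k+1-\Lambda(t)}.$$
Summing over tuples and using independence and (2), we obtain
$$\mathbb EZ(x)\le e^{k+1}\prod_{j=1}^k\frac p{p_j}\int(1+\Lambda)^ke^{-\Lambda}\,d\nu .$$
The integrand is at most a constant multiple of $e^{-\Lambda/2}$, hence of $e^{-\nu/4}$. Finally, $\int e^{-\nu/4}\,d\nu\le4$. ∎

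**Proposition 4.** Let $p\in\mathcal P$ and $\eta:=\sigma p/8$. Let $R$ be the maximum, over $x\in2\mathcal B$, of the number of $(\eta/2)$-active indices at $x$ that have level at least $p$. Then $\mathbb ER^{d+1}\le CT^\varepsilon$.

*Proof.* Since $\eta\ge1/(16T)$, the ball $2\mathcal B$ contains an $\eta/(4H)$-net with at most $CT^d$ points. For a net point $y$, let $R_y$ count the $\eta$-active indices at $y$ of level at least $p$. The functions $f_i-\min_jf_j$ are $2H$-Lipschitz, so $R\le\max_yR_y$.

Sum Proposition 3 over all $p_0,\dots,p_k\ge p$. Since $\sum_{p'\ge p}p/p'\le2$, we get
$$\mathbb E\big[R_y(R_y-1)\cdots(R_y-k)\big]\le2^kC_k|\mathcal P|.$$
As $|\mathcal P|\le2T$, summing over the net gives $\mathbb ER^{k+1}\le C'T^{d+1}$, where $C'$ depends on $k,d,H$. For $k\ge d$, Jensen's inequality yields
$$\mathbb ER^{d+1}\le(C'T^{d+1})^{(d+1)/(k+1)}.$$
Choose $k$ so large that $(d+1)^2/(k+1)\le\varepsilon$. ∎

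### B. Two Neighborhoods of a Tie

This subsection is deterministic. Put $h_i(x):=f_i(x)-H|x|^2$ and $h:=\min_ih_i$. Subtracting a common function does not change which indices are $\eta$-active. By (1), the functions $h_i$ and $h$ are strictly concave and $5H$-Lipschitz on $2\mathcal B$. For a slope $g\in\mathbb R^d$, let $x(g)$ be the unique maximizer of $h(x)-g\cdot x$ over $2\mathcal B$.

An exact tie remains a near tie on a set of positions and on a set of slopes. We show that these two sets cannot both be small.

**Proposition 5.** For $x_0\in\mathcal B$ and $0<\tau\le1$, there are ellipsoids $W\subseteq2\mathcal B$ and $G\subseteq(5H+1)\mathcal B$ with
$$\operatorname{vol}(W)\operatorname{vol}(G)\ge c\,\tau^d\tag{3}$$
such that every index active at $x_0$ is

1. $\tau$-active at every point of $W$;
2. $(2d+1)\tau$-active at $x(g)$ for every $g\in G$.

*Proof.* Consider the closed convex set
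$$\Sigma:=\{g:\ h(x)\le h(x_0)+g\cdot(x-x_0)+\tau\ \ \forall x\in2\mathcal B\}.$$
Let $i$ be active at $x_0$ and put $g_i:=\nabla h_i(x_0)$. By concavity,
$$h(x)\le h_i(x)\le h(x_0)+g_i\cdot(x-x_0)\qquad\text{on }2\mathcal B.\tag{4}$$
Hence $\Sigma\supseteq g_i+(\tau/3)\mathcal B$. Testing with $x=x_0-g/|g|$ shows that $\Sigma\subseteq(5H+1)\mathcal B$.

By John's theorem [15], there are a point $\bar g$ and an origin-centered ellipsoid $E$ with $\bar g+E\subseteq\Sigma\subseteq\bar g+dE$. Define
$$G:=\bar g+\tfrac12E,\qquad W:=x_0+\frac\tau{4d}E^\circ .$$
Inequality (3) follows from $\operatorname{vol}(E)\operatorname{vol}(E^\circ)=\operatorname{vol}(\mathcal B)^2$.

To prove statement 1, let $x_0+w\in W$. Since $\Sigma-\Sigma\subseteq2dE$,
$$(g'-g'')\cdot w\le\tau/2\qquad\forall g',g''\in\Sigma.\tag{5}$$
Because $\Sigma$ contains a ball of radius $\tau/3$, this gives $|w|\le3/4$. Thus $W\subseteq2\mathcal B$.

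Let $j$ be active at $x_0+w$, and set
$$g:=\nabla h_j(x_0+w),\quad\alpha:=h(x_0)+g_i\cdot w-h(x_0+w),\quad\alpha':=h(x_0+w)-g\cdot w-h(x_0).$$
The tangent plane of $h_j$ at $x_0+w$ gives
$$h(x)\le h(x_0)+g\cdot(x-x_0)+\alpha'\qquad\text{on }2\mathcal B.\tag{6}$$
By (4) and (6), both $\alpha$ and $\alpha'$ are nonnegative. A convex combination of the same inequalities shows that $g_i+\theta(g-g_i)\in\Sigma$ whenever $0\le\theta\le1$ and $\theta\alpha'\le\tau$. For such $\theta$, (5) gives
$$\theta(\alpha+\alpha')=\theta(g_i-g)\cdot w\le\tau/2 .$$
If $\alpha'>\tau$, the choice $\theta=\tau/\alpha'$ contradicts this inequality. So $\theta=1$ is allowed, and $\alpha\le\tau/2$. By (4), $h_i(x_0+w)-h(x_0+w)\le\alpha$, which proves statement 1.

To prove statement 2, let $g\in G$ and $w:=x(g)-x_0$. Since $g_i-g\in(d+\frac12)E$,
$$g':=g-\frac{g_i-g}{2d+1}\in\bar g+E\subseteq\Sigma .$$
The optimality of $x(g)$ and the definition of $\Sigma$ give
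$$h(x_0)+g\cdot w\le h(x(g))\le h(x_0)+g'\cdot w+\tau .$$
Therefore $(g_i-g)\cdot w\le(2d+1)\tau$. By (4) and the left inequality above, $h_i(x(g))-h(x(g))\le(g_i-g)\cdot w$. ∎

### C. The Expected Size of the Nerve

**Theorem 1.** Let $f_i=a_i+\xi_ib_i$, $1\le i\le m$, where $a_i,b_i$ are polynomials of degree at most $D$, and suppose that (1) and Assumption 2 hold. Then the nerve of the family over $\mathcal B$ has expected size at most
$$C\,(m/\sigma)^{d/3+\varepsilon}.$$

*Proof.* Fix $0\le k\le d$ and levels $p_0\le\dots\le p_k$. Let $M$ count the tuples $(i_0,\dots,i_k)$ of distinct indices that form a member of the nerve and in which $i_j$ has level $p_j$. By Proposition 1, almost surely every member of the nerve is counted for some such choice. There are at most $(d+1)|\mathcal P|^{d+1}\le CT^\varepsilon$ choices. It therefore suffices to prove $\mathbb EM\le CT^{d/3+\varepsilon}$ and then rename $\varepsilon$.

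*Step 1: a geometric bound.* Put $p:=p_0$, $\eta:=\sigma p_0/8$ and $\tau:=\eta/(4d+2)$. For each counted tuple, choose a point of $\mathcal B$ at which its indices are active. Let $W$ and $G$ be the ellipsoids that Proposition 5 assigns to that point.

With $Z$ and $R$ as in Propositions 3 and 4, a point $x$ lies in at most $Z(x)$ of the sets $W$. Since $(2d+1)\tau=\eta/2$, a slope $g$ lies in at most $R^{k+1}\le R^{d+1}$ of the sets $G$. Summing over tuples and using (3) and the Cauchy–Schwarz inequality, we get
$$c\,\tau^{d/2}M\le\Big(\sum\operatorname{vol}W\Big)^{1/2}\Big(\sum\operatorname{vol}G\Big)^{1/2}\le C\Big(\int_{2\mathcal B}Z(x)\,dx\Big)^{1/2}R^{(d+1)/2}.$$
Take expectations and apply Cauchy–Schwarz again. Propositions 3 and 4 give
$$\mathbb EM\le CT^\varepsilon(\sigma p_0)^{-d/2}\prod_{j=1}^k\Big(\frac{p_0}{p_j}\Big)^{1/2}=CT^\varepsilon(\sigma p_0)^{-(d-k)/2}\prod_{j=1}^k(\sigma p_j)^{-1/2}.\tag{7}$$

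*Step 2: a combinatorial bound.* Counting all tuples with the prescribed levels gives
$$\mathbb EM\le\prod_{j=0}^k(mp_j).\tag{8}$$
When $k=d$, the factor with $j=0$ can essentially be removed. Put $s:=\lceil mp_0\rceil\le2mp_0$, and let $m_j$ be the number of indices of level $p_j$. Divide these indices into at most $1+m_j/s$ blocks, each of size at most $s$.

Every counted tuple lies in a union of $d+1$ blocks, one for each $j$, and it belongs to the nerve of that subfamily. By Proposition 1,
$$M\le Cs^{d+\varepsilon}\prod_{j=0}^d(1+m_j/s).$$
The variable $m_j$ is binomial with mean at most $mp_j$, and $mp_j>1/2$. Its $L^{d+1}$ norm is therefore at most $Cmp_j$. Hölder's inequality now gives
$$\mathbb EM\le Cs^{d+\varepsilon}\prod_{j=0}^d\frac{p_j}{p_0}\le Cm^\varepsilon\prod_{j=1}^d(mp_j).\tag{9}$$

*Step 3: combining the bounds.* If $k=d$, multiply the $2/3$ power of (7) by the $1/3$ power of (9). The levels cancel:
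$$\mathbb EM\le CT^\varepsilon\prod_{j=1}^d\Big(\frac{mp_j}{\sigma p_j}\Big)^{1/3}=CT^{d/3+\varepsilon}.$$
If $k<d$, the same combination of (7) and (8) gives
$$\mathbb EM\le CT^{\varepsilon}\,T^{(k+1)/3}(\sigma p_0)^{-(d-k-1)/3}\le CT^{d/3+\varepsilon},$$
because $\sigma p_0\ge1/(2T)$. ∎

## IV. Size of the Network Topology Induced by the Perturbed HQVP

Theorem 1 applies directly to model (G). In model (O), the perturbation of $\delta_i$ vanishes at $x_i$. We therefore apply the theorem on balls whose radii are comparable to their distance from the agents.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

i) In model (G), for all positions and gains, $\mathbb E|\mathcal K|\le C(n/\sigma)^{d/3+\varepsilon}$.

ii) In model (O), under Assumption 3,
$$\mathbb E|\mathcal K|\le\begin{cases}C\,n\,\sigma^{-1/2-\varepsilon}\log2\Delta,&d=2,\\[2pt] C\,(n/\sigma)^{d/3+\varepsilon}\log2\Delta,&d\ge3.\end{cases}$$

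The same bounds hold for the expected number of faces.

*Proof.* The last statement follows from Proposition 2. For i), note that $\mathcal S\subseteq\sqrt d\,\mathcal B$, and apply Theorem 1 to the functions $\delta_i(\sqrt d\,x)$, with $b_i=1$.

For ii), let $r(x):=\min_j|x-x_j|$. Suppose that agent $i$ is active at $x$, and put $\rho:=|x-x_i|$. Comparing $i$ with an agent nearest to $x$ gives
$$\rho^2\le2\kappa\,r(x)^2+\tfrac12\big(\rho+r(x)\big)^2 .$$
Consequently,
$$|x-x_i|\le\gamma\,r(x),\qquad\gamma:=1+\sqrt{4\kappa+2}.\tag{10}$$
If two agents are active at $x\in\mathcal S$, it follows that $\sqrt d/(2\gamma\Delta)\le r(x)\le\sqrt d$. All such points are covered by at most $C\log2\Delta$ of the sets
$$\mathcal S_\ell:=\{x\in\mathcal S:\ 3\ell\le r(x)<6\ell\},\qquad\ell\in2^{\mathbb Z}.$$

Fix $\ell$ and choose a maximal $\ell$-separated subset $\mathcal N$ of $\mathcal S_\ell$. The balls $y+\ell\mathcal B$, $y\in\mathcal N$, cover $\mathcal S_\ell$. Let $I_y$ be the set of agents within distance $(7\gamma+1)\ell$ of $y$, and let $m_y:=|I_y|$. These sets do not depend on the noise. By (10), $I_y$ contains every agent that is active somewhere in $y+\ell\mathcal B$. Since $\mathcal N$ is $\ell$-separated, each agent belongs to at most $C$ of the sets $I_y$. Hence
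$$\sum_{y\in\mathcal N}m_y\le Cn.\tag{11}$$

For $i\in I_y$, consider $f_i(x):=\ell^{-2}\delta_i(y+\ell x)$. For $x\in2\mathcal B$ we have
$$\ell\le|y+\ell x-x_i|\le(7\gamma+3)\ell .$$
Thus (1) holds with $b_i(x)=\ell^{-2}Q_i(y+\ell x)$ and with $H$ depending only on $\kappa$. By Theorem 1 and Proposition 1, the nerve of this family over $\mathcal B$ has expected size at most
$$C\min\big\{m_y^{d+\varepsilon},\ (m_y/\sigma)^{d/3+\varepsilon}\big\}.\tag{12}$$

If $d\ge3$, then $d/3+\varepsilon>1$. By (11), the sum of (12) over $y$ is at most $C(n/\sigma)^{d/3+\varepsilon}$.

If $d=2$, take $\varepsilon<1/3$. Use the first entry of the minimum when $m_y\le\sigma^{-1/2}$ and the second otherwise. In both cases, (12) is at most $Cm_y\sigma^{-1/2-3\varepsilon/2}$. By (11), the sum over $y$ is at most $Cn\sigma^{-1/2-3\varepsilon/2}$.

It remains to sum over $\ell$, add the $n$ singletons, and rename $\varepsilon$. ∎

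**Remark 1.** The agents can introduce the noise of model (O) deliberately and without communicating. Each multiplies its own operator by a private factor uniform on $[1,1+\sigma]$. If $x$ is then assigned to agent $i$, we have, for all $j$,
$$Q_i(x)+\mu_i\le\delta_i(x)\le\delta_j(x)\le(1+\sigma)\big(Q_j(x)+\mu_j\big).$$
Thus every point is served at a nominal cost within a factor $1+\sigma$ of the optimum. In return, for fixed $\sigma$, the expected average number of neighbors is $O(\log2\Delta)$ in the plane and $O(n^\varepsilon\log2\Delta)$ in space.

**Remark 2.** For $d=2$ and fixed $\sigma$, the bound in i) is sublinear in $n$. This is possible because cells may be empty in model (G).

## V. Networks That Attain the Bounds

The extremal networks produce a grid of faces. Each generator of the grid is replaced by a group of nearby agents, so that some member of the group is likely to receive a very small perturbation.

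**Theorem 3.** Let $\kappa>1$ and $n^{-2}\le\sigma\le1$, and let the $\xi_i$ be uniform on $[0,\sigma]$. For each statement below, there is a network of $n$ collinear agents with zero gains and $\Delta\le Cn$ that satisfies Assumption 1 and has the stated property.

i) In both models, $\mathbb E|\mathcal K|\ge c(n/\sigma)^{d/3}$.

ii) In model (O) with $d=2$, the expected number of links is at least $cn\sigma^{-1/2}$.

*Proof.* Write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$, and introduce the linear coordinates
$$w_k:=z-\beta y_k\quad(k<d),\qquad w_d:=z .$$
Fix $\beta>0$ small enough that, after multiplication by a common constant, the forms $|y|^2+w_k^2$ satisfy Assumption 1. We suppress this constant.

Let $N,K\ge1$ be integers. For $1\le k\le d$ and $0\le j\le N$, *group* $(k,j)$ consists of at least $K$ agents. Each is located at a point $(0,a)$ with $|a-j|\le1/8$ and has the nominal metric
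$$|y|^2+(w_k-a)^2 .$$
The agents with a common value of $j$ are equally spaced in $[j-\frac18,j+\frac18]$.

A similarity with ratio of order $1/N$ maps the agents and the region $\Pi:=\{x:w\in[0,N]^d\}$ into $\mathcal S$. We keep the original coordinates. In either model, the perturbed metrics are then, up to a common factor,
$$\delta_i=|y|^2+(w_k-a)^2+e_i .$$
Here $e_i$ is convex and $0\le e_i\le AN^2\xi_i$ on $\Pi$, for a constant $A=A(d,\kappa)$.

Take $K:=\lceil64A\sigma N^2\rceil$. Call a group *good* if some member has $\xi_i\le1/(64AN^2)$. Each member has this property with probability at least $1/K$, so a group is good with probability at least $1/2$.

The region $\Pi$ consists of $N^d$ boxes $\{j_k\le w_k\le j_k+1\ \forall k\}$. Call a box *good* if its $2d$ bounding groups $(k,j_k)$ and $(k,j_k+1)$ are all good. This has probability at least $4^{-d}$.

*Proof of i).* Consider a good box with center $\bar w$. The functions
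$$u_i:=\delta_i-|y|^2+\frac{|w-\bar w|^2}{4d}$$
are strictly convex and have the same active indices as the $\delta_i$. At the center, $\min_iu_i\ge(3/8)^2=9/64$. On the boundary of the box,
$$\min_iu_i\le\frac1{64}+\frac1{64}+\frac1{16}=\frac6{64}.$$
Hence $\min_iu_i$ attains its maximum over the box at an interior point.

At least $d+1$ agents are active at that point. Otherwise some $v\ne0$ would satisfy $\nabla u_i\cdot v\ge0$ for all active $i$, and strict convexity would make the minimum increase in the direction $v$. By Proposition 1, a given set of $d+1$ agents accounts for at most $2^d$ boxes. Therefore
$$\mathbb E|\mathcal K|\ge8^{-d}N^d .$$

Choose $N:=\lfloor c_0(n/\sigma)^{1/3}\rfloor$ with $c_0$ small. If $N=0$, the claim is trivial. Otherwise, since $(n/\sigma)^{1/3}\le n$, the number of agents required is
$$d(N+1)K\le2dN+128dA\sigma N^3\le n .$$
Distribute all $n$ agents among the groups as evenly as possible. Their separation is at least $cN/n$ before scaling, so $\Delta\le Cn$.

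*Proof of ii).* Let $d=2$ and consider a good box. At the midpoint of the side $w_1=j_1$, some agent with $k=1$ has $\delta_i-|y|^2\le2/64$, while every agent with $k=2$ has a value of at least $9/64$. The roles are reversed at the midpoint of the side $w_2=j_2$. Since the box is connected, it contains a point at which agents of both kinds are active.

Throughout the box, $\min_i\delta_i-|y|^2\le(5/8)^2+1/64$. Agents outside the four bounding groups have values of at least $(7/8)^2$, so they are not active there. Thus each good box yields a link between a bounding group with $k=1$ and one with $k=2$. A link arises from at most four boxes. The expected number of links is therefore at least $N^2/64$.

Now take $N:=\lfloor c_0\sigma^{-1/2}\rfloor$ with $c_0$ small. If $N=0$, use any equally spaced collinear network. Its cells are nonempty and $\mathcal S$ is connected, so it has at least $n-1$ links, which suffices.

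If $N\ge1$, then $K=1$ and the construction uses $2(N+1)\le n$ agents. Place $\lfloor n/(2N+2)\rfloor$ copies along the $z$-axis at spacing $CN$, and put the remaining agents in one incomplete copy. For $C$ large, no agent of one copy is active in the region $\Pi$ of another. With zero gains, model (O) is invariant under similarities, so the whole network can be scaled into $\mathcal S$, with $\Delta\le Cn$. It has at least $cnN\ge cn\sigma^{-1/2}$ links in expectation. ∎

**Remark 3.** At $\sigma=n^{-2}$, the lower bounds are of order $n^d$, which is the worst case up to a factor $n^\varepsilon$. Theorem 3 thus covers the whole transition from worst-case to constant noise. Part i) for model (G) also shows that the exponent in Theorem 1 is optimal, already for quadratics.

Finally, we show that the planar bound for model (O) fails if the spread is ignored.

**Proposition 6.** Let $d=2$ and $\kappa=20$, and let the $\xi_i$ be uniform on $[0,1]$. There are networks with zero gains that satisfy Assumption 1 and have at least $cn^{4/3}$ links in expectation in model (O).

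*Proof.* We may assume that $n$ is large. Let $N:=\lfloor c_0n^{1/3}\rfloor$ and $a_j:=j/(10N)$ for $0\le j\le N$. For now, place $\lceil n/2\rceil$ agents at the origin. Divide them into $N+1$ groups of size at least $200N^2$, and give group $j$ the nominal metric $|x|^2+(y-a_jz)^2$. Their perturbed metrics lie between $|x|^2$ and $5|x|^2$.

Place the remaining *outer* agents at $v_l:=(0,10^l)$, $1\le l\le\lfloor n/2\rfloor$, with operator $20\mathbf I$. Outer agent $l$ can be active only where $|x-v_l|\le|x|/2$, and hence only where $\frac23\,10^l\le|x|\le2\cdot10^l$.

With probability at least $1/2$, group $j$ has a member with $\xi_i\le1/(200N^2)$. Suppose that it does. On the ray $y=a_jz$, $z>0$, this member strictly beats all other groups, whose metrics there are at least $(1+1/(101N^2))|x|^2$.

Consider the segment of this ray from $z=10^l/2$ to $z=10^l$. Among the outer agents, only $l$ can be active on it. Agent $l$ is inactive at the first endpoint. It is active at the second, where its metric is at most $0.4\cdot10^{2l}<|x|^2$. Hence it is linked to a member of group $j$. The expected number of links is at least $\frac12(N+1)\lfloor n/2\rfloor$.

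These comparisons hold on finitely many compact segments, with margins that do not depend on the noise. They remain valid when the central agents are moved to distinct points close enough to the origin. A similarity then places the network and the segments in $\mathcal S$. ∎

## VI. Conclusion

For distance operators with eigenvalues in a fixed positive interval, we have determined the smoothed size of heterogeneous quadratic Voronoi partitions up to an arbitrarily small loss in the exponent. The result holds for all placements when the gains are perturbed. When the operators are rescaled, it holds for polynomial spread and gains that satisfy Assumption 3. In these settings, constant noise reduces the worst-case order $n^d$ to at most $n^{\max\{1,d/3\}+\varepsilon}$.

The bounds concern the size of the topology, and not the communication range or running time needed to discover it. We have not determined the exact dependence on $\Delta$, or whether the factor $n^\varepsilon$ can be removed for $d=3$. Perturbations of the agents' headings alone also remain open, since they do not change a metric monotonically as Section III requires.
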